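# Sharp Numerical Range Bounds for Linear Monotone Operators and Rates of Iterative Approximation in Real $L^p$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real $L^p$ space, $1<p<\infty$, $p\neq2$, and put $\gamma=1+\min\{p,p/(p-1)\}$. We prove that if a linear operator on $X$ of norm at most one is monotone for the semi-inner product, then its complex numerical range lies in the region $|\operatorname{Im}\lambda|^\gamma\le C_p\operatorname{Re}\lambda$. The exponent is optimal in $L^p(\mathbb R)$. The construction behind optimality also shows that $(-\Delta)^{\beta/2}$ is accretive in $L^p(\mathbb R^d)$ exactly when $\beta\le\gamma$.

We apply these results to the Mann-type iteration used for variational-like inclusions. For affine strongly monotone mappings on $L^p(\mathbb R)$ with condition number $\kappa\ge2$, its worst-case cost for relative accuracy $\varepsilon\le1/\kappa$ has exact order $\kappa^{2-2/\gamma}\log(1/\varepsilon)$. The exponent is less than $4/3$, whereas in Hilbert space it is $2$. For nonlinear Lipschitz strongly monotone mappings defined on the whole space, we show that the exponent lies in $[2-2/\gamma,2)$.

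*2020 Mathematics Subject Classification.* 47H06, 47A12, 47J25, 47D06, 35R11.

*Keywords.* Semi-inner product, accretive operator, numerical range, fractional Laplacian, variational-like inclusion, iteration complexity.

## 1. Introduction

The resolvent technique often converts a variational inclusion into an equation $G(x)=0$ in which $G$ is $L$-Lipschitz continuous and $q$-strongly monotone. This equation is then solved by the iteration $x_{n+1}=x_n-t_nG(x_n)$. Its efficiency is measured by how the number of steps depends on $\kappa=L/q$. In Hilbert space the dependence is $\kappa^2$, and the worst examples are damped rotations of the plane.

In 2017, Bhat and Zahoor [2], following Sahu et al. [15], applied such an iteration to systems of variational-like inclusions in semi-inner product spaces. Their model space is $L^p(\mathbb R)$ with $p\ge2$. The smoothness inequality on which their analysis rests bounds the Lipschitz constant of $I-tG$ by
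$$\sqrt{1-2tq+(p-1)t^2L^2}.$$
This gives $O((p-1)\kappa^2\log(1/\varepsilon))$ steps, and suggests that the iteration is slower in $L^p$ than in Hilbert space.

Other work points in the opposite direction. Ando's description of contractive projections [1] implies that real $L^p$, $p\ne2$, has no 1-complemented Euclidean plane. Lemmens and van Gaans [9] used the absence of such planes to study nonexpansive dynamics in finite dimensions; see also Duvall and Sontag [5]. Glück [7] showed that sufficiently regular contraction semigroups on real $L^p$, $p\ne2$, have generators with no nonzero imaginary spectrum. Martín, Merí and Popov [13] proved that these spaces have positive numerical index. These results exclude undamped rotation, but do not determine how much damping a slow rotation needs.

In this paper we determine that amount. Throughout, scalars are real and
$$1<p<\infty,\quad p\ne2,\quad p'=\frac p{p-1},\quad p_*=\min\{p,p'\},\quad p^*=\max\{p,p'\},\quad \gamma=1+p_*\in(2,3).$$
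The results are as follows.

1. For a linear monotone operator of norm at most one, rotation at speed $\theta$ requires damping at least $c\theta^\gamma$. This order is attained in $L^p(\mathbb R)$ (Theorems 3.1 and 3.2).
2. The semigroup $\exp(-t(-\Delta)^{\beta/2})$ is contractive on $L^p(\mathbb R^d)$ if and only if $\beta\le\gamma$ (Theorem 3.3).
3. For affine $G$ on $L^p(\mathbb R)$, the exact exponent of $\kappa$ for the iteration is $2-2/\gamma$ (Theorem 4.2). For $p>2$ it equals $2p/(2p-1)$; in $L^4$, for example, it is $8/7$.
4. For nonlinear $G$ defined on the whole space, the exponent is still smaller than $2$ (Theorem 4.4). We do not determine its exact value.

The case $\beta\le2$ of the second result is classical. Langer and Maz'ya [8] proved that differential operators of order greater than two are not dissipative in $L^p$ for $p\neq2$, and Li and Sire [10] gave counterexamples to related inequalities for higher powers of the Laplacian. To our knowledge, the exact threshold and the contractivity for $2<\beta\le\gamma$, where the kernel changes sign, are new.

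## 2. Preliminaries and Basic Results

Let $X=L^p(\mu)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$. We write $\langle u,v\rangle=\int uv\,d\mu$ and $j(z)=|z|^{p-2}\bar z$, with $j(0)=0$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized measure. Recall that $L^p(\mathbb T)$ is linearly isometric to $L^p(\mathbb R)$.

**Definition 2.1.** (Lumer [11], Giles [6], Sahu et al. [15]) *The semi-inner product of $X$ is $[u,v]=\|v\|^{2-p}\langle u,j(v)\rangle$, with $[u,0]=0$. A mapping $G:X\to X$ is $q$-strongly monotone, $q>0$, if*
$$[G(x)-G(y),x-y]\ge q\|x-y\|^2,\quad \forall x,y\in X.$$
*It is monotone, or accretive, if this holds with $q=0$.*

A bounded linear operator $A$ on $X$ extends to complex $L^p(\mu)$ with the same norm. This follows by averaging $\|\operatorname{Re}(e^{ix}Az)\|^p$ over $x\in\mathbb T$. Spectra refer to this extension.

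**Definition 2.2.** (Lumer [11]) *The numerical range of $A$ is*
$$V(A)=\{\langle Az,j(z)\rangle: z\in L^p(\mu;\mathbb C),\ \|z\|=1\}.$$

**Lemma 2.3.** (Xu [18], Barbu [3]) *Put $r=\max\{p,2\}$.*

*(i) For $u,v\in X$,*
$$\Big\|\frac{u+v}2\Big\|^r+c\|u-v\|^r\le\frac{\|u\|^r+\|v\|^r}2 .$$

*(ii) If $G:X\to X$ is monotone and Lipschitz continuous, the flow $S(t)$ of $x'=-G(x)$ is nonexpansive, and $\|G(S(t)x)\|$ is nonincreasing in $t$. If $G$ is also strongly monotone, it has exactly one zero.*

In particular, for a monotone 1-Lipschitz $G$,
$$\|S(t)x-x+tG(x)\|\le\tfrac12t^2\|G(x)\|. \tag{2.1}$$

A *multiplier* with symbol $m$ is an operator on real $L^p(\mathbb T)$ whose extension sends $e^{ikx}$ to $m(k)e^{ikx}$. The next lemma reduces questions about $V(A)$ to multipliers, by the averaging device familiar from transference theory.

**Lemma 2.4.** *Let $A$ be a bounded linear operator on $X$. Let $z=\rho e^{i\phi}$ have norm one, where $\rho=|z|$, and put $z_k=\rho e^{ik\phi}$. Then $m(k)=\langle Az_k,j(z_k)\rangle$ is the symbol of a multiplier $A_z$ with $\|A_z\|\le\|A\|$. If $A$ is monotone, so is $A_z$.*

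*Proof.* Clearly $m(-k)=\overline{m(k)}$. Let $\psi$ be a real trigonometric polynomial and $\chi$ a real continuous function on $\mathbb T$. Expanding $\psi$ and translating the variable $x$ gives
$$\langle A_z\psi,\chi\rangle=\int_{\mathbb T}\big\langle A(\rho\,\psi(\phi+x)),\ \rho^{p-1}\chi(\phi+x)\big\rangle\,dx .$$
By Hölder's inequality and Fubini's theorem, the right side is at most $\|A\|\|\psi\|_p\|\chi\|_{p'}$. If $A$ is monotone and $\chi=j(\psi)$, the integrand is nonnegative. Both assertions follow by density. □

A contractive multiplier that almost fixes the first harmonic must almost fix a much higher one.

**Lemma 2.5.** *Let $W$ be a multiplier on $L^p(\mathbb T)$ with $\|W\|\le1$ and symbol $w$. For every integer $K\ge1$,*
$$\min_{K\le k\le2K}\big(1-\operatorname{Re}w(k)\big)\le C\big(K^\gamma(1-\operatorname{Re}w(1))\big)^{1/p^*}.$$

*Proof.* By duality and reflection, $W$ is a contraction on $L^{p^*}$. Also $|w(k)|\le1$. Put $\delta=1-\operatorname{Re}w(1)$ and
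$$v(x)=|\sin x|^{p_*-2}\sin x=\sum_{k\ge1,\ k\text{ odd}}c_k\sin kx .$$
The function $v$ is absolutely continuous and satisfies $v'\sin x=(p_*-1)v\cos x$. Comparing coefficients, we get
$$c_{k+2}=\frac{k+1-p_*}{k+1+p_*}\,c_k .$$
Since $c_1>0$ and $p_*<2$, it follows that $c_k\ge ck^{-p_*}$ for all odd $k\ge1$.

We have $\langle v,\sin\rangle=\|v\|_{p^*}\|\sin\|_{p_*}$ and $\langle Wv,\sin\rangle=(1-\delta)\langle v,\sin\rangle$. Hence
$$\|(v+Wv)/2\|_{p^*}\ge(1-\delta/2)\|v\|_{p^*}.$$
Lemma 2.3(i), applied in $L^{p^*}$, yields $\|v-Wv\|_{p^*}\le C\delta^{1/p^*}$.

Let $D(x)=\sum_{k=K}^{2K}\sin kx$. On $[-\pi,\pi]$ we have $|D(x)|\le C\min\{K,1/|x|\}$, so $\|D\|_{p_*}\le CK^{1/p^*}$. Therefore
$$\frac12\sum_{K\le k\le2K,\ k\text{ odd}}c_k(1-\operatorname{Re}w(k))=\langle v-Wv,D\rangle\le C(K\delta)^{1/p^*}.$$
The coefficients $c_k$ in this sum add up to at least $cK^{1-p_*}$. Since $p^*(p_*-1)=p_*$, the lemma follows. □

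The next two lemmas will show that $\gamma$ cannot be improved. In both, $1<p<2$, so that $\gamma=1+p$ and $j'(y)=(p-1)|y|^{p-2}$. The function $g$ is a nonconstant real trigonometric polynomial of arbitrary period, and integrals in $x$ are taken over one period. Since $g$ is piecewise monotone, $j(g)$ is absolutely continuous and
$$-\int g''j(g)\,dx=\int j'(g)g'^2\,dx<\infty .$$
Let $\omega$ be the even probability density on $(-1,1)$ given by
$$\omega(t)=\int_{|t|}^1\frac{1-s}{s}\,ds .$$

**Lemma 2.6.** *Let $1<p<2$. For every $h>0$,*
$$\int\big(g(x+h)-g(x)\big)\big(j(g(x+h))-j(g(x))\big)dx\le h^2\int g'^2\int_{-1}^1j'(g+thg')\,\omega(t)\,dt\,dx .$$

*Proof.* For $b<a$,
$$(a-b)(j(a)-j(b))=\iint_{b<v<u<a}\big(j'(u)+j'(v)\big)\,du\,dv .$$
Thus the left side of the lemma equals $\iint_{v<u}(j'(u)+j'(v))N(u,v)\,du\,dv$. Here $N(u,v)$ is the measure of the set of $x$ in a period for which one of $g(x),g(x+h)$ is greater than $u$ and the other is less than $v$.

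Fix $v<u$ and put $d=u-v$. Call a bounded component $J$ of $\{v<g<u\}$ a *crossing* if $g$ takes the value $u$ at one endpoint and $v$ at the other. If $x$ is counted by $N(u,v)$, then $[x,x+h]$ contains a crossing. For a given crossing $J$, the set of $x$ with $J\subset[x,x+h]$ has measure $(h-|J|)_+$. Since $\int_J|g'|\ge d$,
$$d\,(h-|J|)_+\le\int_J(h|g'|-d)_+\,dx .$$
Summing over the crossings modulo the period, we obtain
$$N(u,v)\le\int_{\{v<g<u\}}\frac{(h|g'|-(u-v))_+}{u-v}\,dx .$$

Insert this bound and integrate in $u,v$ first. At a point $x$ with $g'(x)\ne0$, substitute $u=g+h|g'|t$ and $v=g-h|g'|s$. The inner integral becomes
$$h^2g'^2\int_0^\infty\!\!\int_0^\infty\big(j'(g+h|g'|t)+j'(g-h|g'|s)\big)\frac{(1-t-s)_+}{t+s}\,dt\,ds .$$
This equals $h^2g'^2\int_{-1}^1j'(g+thg')\omega(t)\,dt$. □

For $\tau>0$ define
$$B_\tau g(x)=\int_\tau^\infty\big(g(x+h)+g(x-h)-2g(x)-h^2g''(x)\big)\frac{dh}{h^{2+p}},\qquad B=\int_1^\infty B_\tau\,\tau^{p-3}\,d\tau .$$
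The operator $B_\tau$ multiplies $e^{i\xi x}$ by
$$b_\tau(\xi)=\int_\tau^\infty(2\cos h\xi-2+h^2\xi^2)\,h^{-1-\gamma}\,dh .$$
The integrand is nonnegative and $2<\gamma<3$. Hence, if $b$ denotes the symbol of $B$,
$$\lim_{\tau\to0}b_\tau(\xi)=c|\xi|^\gamma,\qquad 0\le b(\xi)\le C|\xi|^\gamma. \tag{2.2}$$
Put $\Lambda(u,v)=|u-v|^3(|u|+|v|)^{p-3}$, with $\Lambda(0,0)=0$.

**Lemma 2.7.** *Let $1<p<2$. Then $\int B_\tau g\,j(g)\,dx\ge0$ for all $\tau>0$. Moreover, with $c$ independent of the period,*
$$\int Bg\,j(g)\,dx\ge c\int\Lambda\big(g(x+1),g(x)\big)\,dx .$$

*Proof.* Put $\Gamma(s)=j(s)-\frac12(j(s+1)+j(s-1))$. For $s\ge1$, strict concavity gives $\Gamma(s)>0$. For $0<s<1$, positivity follows from
$$(1+s)^{p-1}-(1-s)^{p-1}\le(2s)^{p-1}<2s^{p-1}.$$
Also $\Gamma(s)\sim s^{p-1}$ as $s\downarrow0$. Thus $\Gamma(s)\ge cs$ on $[0,4]$.

For $y\ne0$ and $a>0$, the substitution $s=|y|/(ah)$ gives
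$$\int_\tau^\infty\Big(j'(y)-\frac{j'(y+ah)+j'(y-ah)}2\Big)\frac{dh}{h^p}=\frac{a^{p-1}}{|y|}\int_0^{|y|/(a\tau)}\Gamma'(s)\,ds=\frac{a^{p-1}}{|y|}\,\Gamma\Big(\frac{|y|}{a\tau}\Big). \tag{2.3}$$
By Lemma 2.6,
$$\int B_\tau g\,j(g)\,dx\ge\int_\tau^\infty\!\!\int g'^2\int_{-1}^1\big(j'(g)-j'(g+thg')\big)\omega(t)\,dt\,dx\,\frac{dh}{h^p}.$$
The positive term is integrable, so the order of integration may be changed. Using the evenness of $\omega$ and (2.3) with $a=|tg'|$, we find
$$\int B_\tau g\,j(g)\,dx\ge\int\frac{|g'|^{p+1}}{|g|}\int_{-1}^1|t|^{p-1}\,\Gamma\Big(\frac{|g|}{\tau|tg'|}\Big)\omega(t)\,dt\,dx\ge0. \tag{2.4}$$

Now integrate (2.4) against $\tau^{p-3}d\tau$ on $(1,\infty)$. At a point $x$ with $gg'\ne0$, put $m=\max\{1,|g|/|g'|\}$, and keep only $\tau\in[m,2m]$ and $t\in[\frac14,\frac12]$. The argument of $\Gamma$ then lies between $|g|/(m|g'|)$ and $4$. Therefore
$$\int Bg\,j(g)\,dx\ge c\int|g'|^pm^{p-3}\,dx\ge c\int|g'|^3(|g|+|g'|)^{p-3}\,dx. \tag{2.5}$$

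Finally, fix $x$ with $d=|g(x+1)-g(x)|>0$, and let $\rho=|g(x+1)|+|g(x)|\ge d$. Let $E$ be the subset of $[x,x+1]$ on which $|g|\le\rho$ and $|g'|\ge d/2$. The integral of $|g'|$ over $[x,x+1]\cap\{|g|\le\rho\}$ is at least $d$, so $\int_E|g'|\ge d/2$. The function $s^2(\rho+s)^{p-3}$ is increasing for $s>0$. Hence
$$\int_x^{x+1}|g'|^3(|g|+|g'|)^{p-3}\ge(d/2)^3(2\rho)^{p-3}.$$
Integrating in $x$ and using (2.5) completes the proof. □

## 3. Formulation of the Problem and the Sharp Exponent

An eigenvalue $\lambda$ of $A$ produces, in the equation $x'=-Ax$, rotation at speed $|\operatorname{Im}\lambda|$ and damping at rate $\operatorname{Re}\lambda$. We seek the least $\beta$ for which
$$|\operatorname{Im}\lambda|^\beta\le C\operatorname{Re}\lambda,\quad\forall\lambda\in V(A), \tag{3.1}$$
holds for all linear monotone $A$ with $\|A\|\le1$. In the Euclidean plane no such $\beta$ exists. The next two theorems show that in $L^p(\mathbb R)$ the answer is $\gamma$.

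**Theorem 3.1.** *Let $X$ be a real $L^p$ space, $1<p<\infty$, $p\ne2$, and let $A$ be a linear monotone operator on $X$ with $\|A\|\le1$. Then*
$$|\operatorname{Im}\lambda|^\gamma\le C\operatorname{Re}\lambda,\quad\forall\lambda\in V(A).$$

*Proof.* Write $\lambda=\langle Az,j(z)\rangle$ with $\|z\|=1$, and take $A_z$ and $m$ from Lemma 2.4. Then $m(1)=\lambda$ and $|m(k)|\le1$. By Lemma 2.3(ii), $\exp(-A_z/2)$ is a contraction. In particular $\operatorname{Re}\lambda\ge0$. We may assume, after conjugating $z$ if necessary, that $\theta=\operatorname{Im}\lambda\in(0,1]$.

Composing $\exp(-A_z/2)$ with translation by $\theta/2$ gives a contractive multiplier with symbol
$$w(k)=\exp\big(\tfrac12(ik\theta-m(k))\big).$$
It satisfies $1-\operatorname{Re}w(1)\le\frac12\operatorname{Re}\lambda$.

Let $K=\lceil3/\theta\rceil$. For $K\le k\le2K$ we have $3\le k\theta\le8$, and so
$$1\le\tfrac12(k\theta-\operatorname{Im}m(k))\le\tfrac92<2\pi-1.$$
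Thus $\operatorname{Re}w(k)\le\cos1$ for all these $k$. Lemma 2.5 gives $K^\gamma\operatorname{Re}\lambda\ge c$. Since $K\le4/\theta$, the theorem follows. □

**Theorem 3.2.** *Let $1<p<\infty$, $p\ne2$. For every $\theta\in(0,1]$ there is a monotone multiplier $A_\theta$ on real $L^p(\mathbb T)$ with $\|A_\theta\|\le1$ such that $A_\theta e^{ix}=\lambda e^{ix}$, where*
$$|\operatorname{Im}\lambda|\ge c\,\theta,\qquad0\le\operatorname{Re}\lambda\le C\theta^\gamma .$$
*Consequently (3.1) fails in $L^p(\mathbb R)$ for every $\beta<\gamma$.*

*Proof.* The duality maps of $L^p$ and $L^{p'}$ are mutually inverse, so the adjoint of a bounded linear monotone operator is monotone. We may therefore assume $p<2$.

We work with functions of period $2\pi/\theta$. By (2.2), $I+B$ is a bijection of the real trigonometric polynomials. By Lemma 2.7, its inverse extends to a contraction on $L^p$. Put
$$Q=I-(I+B)^{-1},\qquad Df(x)=\tfrac12\big(f(x+1)-f(x-1)\big).$$
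We show that $D+MQ$ is monotone for some $M$ depending only on $p$.

Let $f=g+Bg$ be a real trigonometric polynomial. Then $Qf=f-g=Bg$, so
$$\int Qf\,j(f)=\int(f-g)(j(f)-j(g))+\int Bg\,j(g).$$
For real $u\ne v$,
$$(u-v)(j(u)-j(v))\ge(p-1)|u-v|^2(|u|+|v|)^{p-2}\ge(p-1)\Lambda(u,v).$$
Moreover, $\Lambda(u,v)$ is comparable to $\big||u|^{p/3}\operatorname{sgn}u-|v|^{p/3}\operatorname{sgn}v\big|^3$. It therefore satisfies the triangle inequality up to a constant factor. Apply this along $f(x+1),g(x+1),g(x),f(x)$ and use Lemma 2.7. We obtain
$$\int Qf\,j(f)\,dx\ge c\int\Lambda\big(f(x+1),f(x)\big)\,dx. \tag{3.2}$$

Next, translation invariance of the integral gives
$$2\int Df\,j(f)\,dx=\int\Theta\big(f(x+1),f(x)\big)\,dx,$$
where
$$\Theta(u,v)=u\,j(v)-v\,j(u)-\frac{2-p}{p}\big(|u|^p-|v|^p\big).$$
As in Tadmor's analysis of entropy production by difference schemes [17], this quantity is cubic near the diagonal:
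$$\Theta(e^s,e^{-s})=2\sinh((2-p)s)-\frac{2(2-p)}p\sinh(ps)=O(|s|^3)\quad(s\to0).$$
Both $\Theta$ and $\Lambda$ are continuous, even and homogeneous of degree $p$, and $\Lambda>0$ off the diagonal. Hence $|\Theta|\le C\Lambda$.

By (3.2) and density, $D+MQ$ is monotone for a suitable $M=M(p)$. Its norm is at most $1+2M$, and it multiplies $e^{i\theta x}$ by
$$i\sin\theta+\frac{Mb(\theta)}{1+b(\theta)}.$$
Divide by $1+2M$, rescale the period to $2\pi$, and use (2.2). □

The same lemmas determine which powers of the Laplacian are accretive.

**Theorem 3.3.** *Let $1<p<\infty$, $p\ne2$, $d\ge1$ and $\beta>0$. The following are equivalent:*

*(i) $\int_{\mathbb R^d}\big((-\Delta)^{\beta/2}f\big)\,|f|^{p-2}f\,dx\ge0$ for all real $f\in C_c^\infty(\mathbb R^d)$;*

*(ii) $\exp(-t(-\Delta)^{\beta/2})$ is a contraction on $L^p(\mathbb R^d)$ for every $t>0$;*

*(iii) $\beta\le1+\min\{p,p'\}$.*

*Proof.* The operators in (ii) are convolutions with dilates of an integrable kernel, and they form a strongly continuous semigroup. For an even integer $m>\beta$, the dense invariant subspace $W^{m,p}$ embeds continuously in the domain of the generator. Hence $C_c^\infty$ is a core, and (i) and (ii) are equivalent by the Lumer–Phillips theorem [12].

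Assume (ii). Test the semigroup on $\psi(x_1)\chi(x/R)$, where $\psi$ is a trigonometric polynomial and $0\ne\chi\in C_c^\infty$, and let $R\to\infty$. This is de Leeuw's restriction argument [14]. It shows that $w(k)=\exp(-|k/K|^\beta)$ is the symbol of a contraction on $L^p(\mathbb T)$ for every $K$. Lemma 2.5 gives
$$1-e^{-1}\le CK^{(\gamma-\beta)/p^*}\quad\text{for all }K,$$
which forces (iii).

Conversely, first let $p<2$, $\beta=\gamma$ and $d=1$. Letting $\tau\to0$ in Lemma 2.7 and using (2.2), we get the periodic version of (i) for trigonometric polynomials of any period. By approximation it holds for all smooth periodic functions. Apply it to the periodization of $f\in C_c^\infty(\mathbb R)$ and let the period tend to infinity. Since $(-\Delta)^{\gamma/2}f(x)=O(|x|^{-1-\gamma})$, we obtain (i).

For $d>1$, write $|\xi|^\gamma=c_{d,p}\int_{S^{d-1}}|\xi\cdot e|^\gamma\,de$, and use the one-dimensional inequality on every line parallel to $e$. Thus (ii) holds for $\beta=\gamma$ and $p<2$. Duality gives it for $p>2$.

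Finally, for $\beta<\gamma$ the function $s\mapsto\exp(-ts^{\beta/\gamma})$ is the Laplace transform of a probability measure. The operators of order $\beta$ in (ii) are therefore averages of those of order $\gamma$. □

On a real Hilbert space, $\|T^n(I-T)\|$ can tend to zero arbitrarily slowly for a contraction $T$, as direct sums of damped rotations show. In real $L^p$ there is a universal rate.

**Corollary 3.4.** *Let $T$ be a linear contraction on a real $L^p$ space, $1<p<\infty$, $p\ne2$, whose spectrum meets the unit circle exactly at $1$. Then*
$$\|T^n(I-T)\|=O\big((n^{-1}\log n)^{1/\gamma}\big),$$
*with a constant depending on $T$. On $L^p(\mathbb R)$ there is such a $T$ with $\|T^n(I-T)\|\ge cn^{-1/\gamma}$ for all $n\ge1$.*

*Proof.* Let $0<|\theta|\le1$ and $\|z\|=1$. By Lemma 2.4, $w(k)=e^{-ik\theta}\langle Tz_k,j(z_k)\rangle$ is the symbol of a contraction, and
$$1-\operatorname{Re}w(1)\le\|Tz-e^{i\theta}z\|.$$
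Put $K=\lceil1/|\theta|\rceil$. For $K\le k\le2K$ we have $1\le k|\theta|\le4$, so the spectral assumption gives $\|Tz_k-e^{ik\theta}z_k\|\ge c_T$. By uniform convexity of complex $L^p$, $\operatorname{Re}w(k)\le1-c_T'$ with $c'_T>0$. Lemma 2.5 now yields
$$\|(e^{i\theta}-T)^{-1}\|\le C_T|\theta|^{-\gamma}.$$
Seifert [16] proved that, for a power-bounded operator on a complex Banach space with peripheral spectrum $\{1\}$, this resolvent bound implies the stated decay.

For the example, take the symbol $\exp(i\xi-|\xi|^\gamma)$. It defines a contraction by Theorem 3.3. By Wiener's lemma, the spectrum is the closure of the range of the symbol. Evaluation at $\xi=n^{-1/\gamma}$ gives the lower bound. □

## 4. Iterative Algorithm and Rates of Convergence

In this section $X$ is a real $L^p$ space with $1<p<\infty$, $p\ne2$.

**Iterative Algorithm 4.1.** *Let $G:X\to X$ be $q$-strongly monotone and $L$-Lipschitz continuous, with zero $x^*$. Given $x_0\in X$ and real steps $t_n$, compute*
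$$x_{n+1}=x_n-t_nG(x_n),\quad n=0,1,2,\dots$$

**Theorem 4.2.** *Let $\kappa=L/q\ge2$.*

*(i) If $G$ is affine and $t_n=t$ with $0<tL\le c\kappa^{2/\gamma-1}$, then*
$$\|x_n-x^*\|\le e(n+1)e^{-ntq/2}\|x_0-x^*\|.$$

*(ii) On $L^p(\mathbb R)$ there are a linear $q$-strongly monotone $G$ with $\|G\|\le L$ and a point $x_0\ne x^*$ such that, for every choice of real steps,*
$$\|x_n-x^*\|\ge\exp\big(-Cn\kappa^{2/\gamma-2}\big)\|x_0-x^*\|.$$
*For this $G$ and $x_0$, every constant step with $tL\ge C\kappa^{2/\gamma-1}$ gives an unbounded sequence.*

*Thus, for affine mappings on $L^p(\mathbb R)$, optimally chosen steps and relative accuracy $\varepsilon\le1/\kappa$, the worst-case number of iterations has exact order $\kappa^{2-2/\gamma}\log(1/\varepsilon)$.*

*Proof.* We normalize $L=1$ and $x^*=0$, so that $q=1/\kappa$.

(i) Now $G$ is linear. Let $\lambda\in V(G)$ and $a=\operatorname{Re}\lambda$. Theorem 3.1 applied to $(G-qI)/2$ gives $a\ge q$. Applied to $G$, together with $a\le1$, it gives
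$$|\lambda|^2\le Ca^{2/\gamma}\le Ca\,q^{2/\gamma-1}.$$
For $t\le cq^{1-2/\gamma}$ with $c$ small, it follows that
$$|1-t\lambda|^2=1-2ta+t^2|\lambda|^2\le1-ta\le e^{-tq}.$$
Put $T=I-tG$ and $\varrho=e^{-tq/2}$. Then $V(T)$ lies in the closed disc of radius $\varrho$, so $\|(\zeta-T)z\|\ge(|\zeta|-\varrho)\|z\|$ for $|\zeta|>\varrho$. Boundary points of the spectrum are approximate eigenvalues. Hence all these $\zeta$ belong to the resolvent set, and $\|(\zeta-T)^{-1}\|\le(|\zeta|-\varrho)^{-1}$. Cauchy's formula on $|\zeta|=\varrho(1+1/n)$ gives $\|T^n\|\le e(n+1)\varrho^n$.

(ii) We work in $L^p(\mathbb T)$. Take $\theta=q^{1/\gamma}$ and $G=qI+(1-q)A_\theta$, with $A_\theta$ from Theorem 3.2. Then $Ge^{ix}=\lambda e^{ix}$, where
$$q\le\operatorname{Re}\lambda\le Cq,\qquad|\operatorname{Im}\lambda|\ge cq^{1/\gamma}.$$
For $x_0=\cos x$, translation invariance of the norm gives $\|x_{n+1}\|=|1-t_n\lambda|\,\|x_n\|$. For every real $t$,
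$$|1-t\lambda|^2\ge\frac{(\operatorname{Im}\lambda)^2}{|\lambda|^2}\ge\exp\big(-Cq^{2-2/\gamma}\big).$$
Also $|1-t\lambda|>1$ when $t>2\operatorname{Re}\lambda/|\lambda|^2$, and this threshold is at most $Cq^{1-2/\gamma}$.

For the last assertion, the largest step allowed in (i) needs $O(\kappa^{2-2/\gamma}\log(\kappa/\varepsilon))$ iterations. Part (ii) gives the matching lower bound when $\varepsilon\le1/\kappa$. □

To treat nonlinear mappings, we apply Theorem 3.1 to derivatives averaged along the segments joining the zero to a trajectory.

**Lemma 4.3.** *Put $\nu=\min\{1,p-1\}$ and $\alpha=\nu/(2r^2\gamma)$. Let $G:X\to X$ be monotone and 1-Lipschitz continuous with $G(0)=0$. Every solution of $x'=-G(x)$ satisfies*
$$\|G(x(T))\|\le CT^{-\alpha}\|x(0)\|,\quad\forall T\ge1.$$

*Proof.* By scaling, we may assume $\|x(0)\|\le1$. Fix $T\ge1$.

*Step 1: reduction to a smooth mapping in finite dimensions.* Given $\eta>0$, choose an averaging projection $P$ onto the span $Y$ of finitely many disjoint indicator functions, such that $P$ moves each point of the compact set $x([0,T])\cup\{G(x(T))\}$ by at most $\eta$. We have $\|P\|\le1$ and $\langle Pu,j(y)\rangle=\langle u,j(y)\rangle$ for $y\in Y$. Hence $PG|_Y$ is monotone and 1-Lipschitz.

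Mollifying $PG|_Y$ and subtracting the value at $0$ preserves these properties. It gives a smooth $G_1$ within $\eta$ of $PG|_Y$, with $G_1(0)=0$. The curve $Px$ solves $y'=-G_1(y)$ with error at most $2\eta$. The exact solution with $y(0)=Px(0)$ thus satisfies $\|y(T)-Px(T)\|\le2\eta T$, and $G_1(y(T))\to G(x(T))$ as $\eta\to0$. We may therefore assume that $X$ is finite-dimensional and $G$ is smooth.

Now $x,x',x''$ have norm at most one. Let $\mathcal M$ denote the mean over $[0,T]$, and put $\epsilon=T^{-1/(2r)}$.

*Step 2: approximate linearity on segments.* We use Bruck's argument [4]. Let $\|y\|\le1$, $0\le s\le1$, $S=S(\epsilon)$ and $d=\|y\|-\|Sy\|$. Both $S(sy)$ and $sSy$ have norm at most $s\|y\|$, and both lie within $(1-s)\|y\|$ of $Sy$. Their midpoint thus has norm at least $s\|y\|-d$. Lemma 2.3(i) gives $\|S(sy)-sSy\|\le Cd^{1/r}$. By (2.1),
$$\|G(sy)-sG(y)\|\le C\epsilon+Cd^{1/r}/\epsilon .$$
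For $y=x(t)$ we have $d=\|x(t)\|-\|x(t+\epsilon)\|$, whose mean is at most $1/T$. Consequently the function
$$E(t)=2\int_0^1G(sx(t))\,ds-G(x(t))$$
satisfies $\mathcal M\|E\|\le C\epsilon$. Also $\|E\|,\|E'\|\le2$.

*Step 3: use of the numerical range.* The linear operator
$$A(t)=2\int_0^1s\,G'(sx(t))\,ds$$
is monotone and has norm at most one. Integration by parts in $s$ gives $Ax=-x'-E$, and differentiation of $E$ gives $Ax'=-x''+E'$. For $z=x+ix'$ we thus have
$$Az=-z'-E+iE'.$$

The curve $j(z(t))$ is bounded and $\nu$-Hölder continuous in $L^{p'}$, with constants depending only on $p$. Its average over $[t,t+\epsilon]$ differs from it by at most $C\epsilon^\nu$, and has derivative of norm at most $C\epsilon^{\nu-1}$. Replacing $j(z)$ by this average and integrating by parts in $t$, we get $|\mathcal M\langle E',j(z)\rangle|\le C\epsilon^\nu$. Hence $\zeta=\langle Az,j(z)\rangle$ satisfies
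$$\mathcal M\zeta=-\mathcal M\langle z',j(z)\rangle+O(\epsilon^\nu). \tag{4.1}$$

Since $\operatorname{Re}\langle z',j(z)\rangle=\frac1p\frac d{dt}\|z\|^p$, we obtain $\mathcal M\operatorname{Re}\zeta\le C\epsilon^\nu$. As $\|z\|\le2$, Theorem 3.1 gives $|\operatorname{Im}\zeta|^\gamma\le C\operatorname{Re}\zeta$. Jensen's inequality and the imaginary part of (4.1) now yield
$$\mathcal M\int|z|^{p-2}(x'^2-xx'')\,d\mu\le C\epsilon^{\nu/\gamma}. \tag{4.2}$$

*Step 4: a bound for the velocity.* The function
$$\Phi(u,v)=\int_0^vu(u^2+s^2)^{(p-2)/2}\,ds$$
is $C^1$ and homogeneous of degree $p$. Its derivative
$$\Phi_u(u,v)=\int_0^v(u^2+s^2)^{(p-4)/2}\big((p-1)u^2+s^2\big)\,ds$$
has the sign of $v$. Therefore $\frac d{dt}\Phi(x,x')\ge|z|^{p-2}xx''$ pointwise, and (4.2) implies
$$\mathcal M\int|z|^{p-2}x'^2\,d\mu\le C\epsilon^{\nu/\gamma}+C/T .$$
The inner integral is at least $c\|x'\|^r$. For $p>2$ this follows from $|z|\ge|x'|$, and for $p<2$ from Hölder's inequality and $\|z\|\le2$. Since $\|x'(t)\|$ is nonincreasing, $\|x'(T)\|^r\le C\epsilon^{\nu/\gamma}$, as required. □

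**Theorem 4.4.** *Put $\delta=\alpha/4$. There is $\kappa_0=\kappa_0(p)$ with the following property. Let $G:X\to X$ be any $q$-strongly monotone, $L$-Lipschitz continuous mapping, and let $\kappa\ge\max\{L/q,\kappa_0\}$. Then Iterative Algorithm 4.1 with $t_n=\kappa^{\delta-1}/L$ satisfies, for every $x_0$,*
$$\|x_n-x^*\|\le4\exp\Big(-\frac{n}{4\kappa^{2-\delta}}\Big)\|x_0-x^*\|.$$

*Proof.* We may assume $L=1$, $x^*=0$ and $q=1/\kappa$. Write $t=\kappa^{\delta-1}$. Pairing the identity
$$x_{n+1}+tG(x_{n+1})=x_n+t\big(G(x_{n+1})-G(x_n)\big)$$
with $x_{n+1}$ in the semi-inner product gives
$$(1+tq)\|x_{n+1}\|\le\|x_n\|+t^2\|G(x_n)\|. \tag{4.3}$$

Let $\ell=\lceil t^{-3/2}\rceil$. If $\kappa_0$ is large, (4.3) gives $\|x_{n+i}\|\le(1+t^2)^\ell\|x_n\|\le2\|x_n\|$ for $0\le i\le\ell$. By (2.1) and nonexpansiveness of the flow,
$$\|x_{n+\ell}-S(\ell t)x_n\|\le\ell t^2\|x_n\|\le2t^{1/2}\|x_n\|.$$
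Since $\ell t\ge t^{-1/2}$, Lemma 4.3 implies
$$\|G(x_{n+\ell})\|\le Ct^{\alpha/2}\|x_n\|. \tag{4.4}$$

Put $\varrho=e^{-tq/4}$. As $\kappa\to\infty$ we have $tq\ell\to0$. We also have $t^{1+\alpha/2}/q\to0$, because $(1-\delta)(1+\alpha/2)>1$. Choose $\kappa_0$ so that $\varrho^{-\ell}\le2$ and $2Ct^{1+\alpha/2}\le q/4$, with $C$ from (4.4).

The bound $\|x_n\|\le4\varrho^n\|x_0\|$ then holds for $n\le\ell$. If it holds up to some $n\ge\ell$, then (4.3) and (4.4) give
$$\|x_{n+1}\|\le4\varrho^n\,\frac{1+tq/4}{1+tq}\,\|x_0\|\le4\varrho^{n+1}\|x_0\|.$$
Induction completes the proof. □

We return to the system of Bhat and Zahoor [2]:
$$0\in N_1(g_1(x)-F_1(x,y))+M_1(g_1(x),x),\qquad0\in N_2(g_2(y)-F_2(x,y))+M_2(g_2(y),y).$$
In [2, Lemma 3.1] it is rewritten as
$$g_1(x)=R_1(x,y),\qquad g_2(y)=R_2(x,y), \tag{4.5}$$
where $R_1,R_2$ are the resolvent expressions on the right of (3.5) and (3.6) of that paper. With the operators $M_i$ held fixed, their algorithm is
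$$g_2(y_n)=R_2(x_n,y_n),\qquad x_{n+1}=x_n-t_n\big(g_1(x_n)-R_1(x_n,y_n)\big). \tag{4.6}$$

**Corollary 4.5.** *For $i=1,2$, let $g_i:X\to X$ be $q_i$-strongly monotone and $\beta_i$-Lipschitz continuous, and let $R_i:X\times X\to X$ satisfy*
$$\|R_i(x,y)-R_i(u,v)\|\le a_{i1}\|x-u\|+a_{i2}\|y-v\|.$$
*Assume that*
$$a_{22}<q_2,\qquad a:=a_{11}+\frac{a_{12}a_{21}}{q_2-a_{22}}<q_1 .$$
*Put $L=\beta_1+a$ and $q=q_1-a$. Then (4.5) has a unique solution $(x^*,y^*)$. With the step of Theorem 4.4, the sequence $\{x_n\}$ in (4.6) satisfies the estimate of that theorem, and*
$$\|y_n-y^*\|\le\frac{a_{21}}{q_2-a_{22}}\|x_n-x^*\|.$$
*If all $g_i,R_i$ are affine and $L/q\ge2$, Theorem 4.2(i) applies. Its exponent $2-2/\gamma$ is optimal for (4.6) in $L^p(\mathbb R)$.*

*Proof.* For fixed $x$, the mapping $g_2-R_2(x,\cdot)$ is Lipschitz continuous and $(q_2-a_{22})$-strongly monotone. Let $Y(x)$ be its unique zero. Strong monotonicity gives
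$$(q_2-a_{22})\|Y(x)-Y(u)\|\le a_{21}\|x-u\|.$$
Hence $G(x)=g_1(x)-R_1(x,Y(x))$ is $q$-strongly monotone and $L$-Lipschitz continuous, and it is affine when the data are. Scheme (4.6) is Iterative Algorithm 4.1 for this $G$.

For optimality, choose the data of [2] as $H_i=\varphi_i=N_i=I$, $\eta_i(u,v)=u-v$, $\rho_i=1$, $F_i=0$ and $M_i\equiv\{0\}$. Then $R_i=0$ and $G=g_1$. Take $g_2=I$, and let $g_1$ be the operator of Theorem 4.2(ii). □

**Remark 4.6.** The lower bounds concern Iterative Algorithm 4.1 and scheme (4.6), not all algorithms. Real scalars are essential, because multiplication by $i$ generates an undamped rotation of complex $L^p$. The domain $X$ cannot be replaced by an arbitrary closed convex subset, because the plane spanned by $\cos x$ and $\sin x$ in $L^p(\mathbb T)$ is Euclidean. For nonlinear mappings on $L^p(\mathbb R)$, Theorems 4.2 and 4.4 place the exponent of $\kappa$ in $[2-2/\gamma,\,2-\delta]$. Whether it equals the affine value remains open.
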